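# Can gradient clipping create label noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear classifiers, clipping the gradient of one example amounts to changing the loss, and the new loss is still classification calibrated. In practice, one clips the average gradient of a minibatch. We show that this amounts to changing the *data distribution*, and we determine which changes are possible. With batch size $N$, threshold $\tau$ and gradients bounded by $R$, the distribution moves by at most $\log(R/\tau)/N$ in relative entropy. For logistic regression and large $N$, every relabelling within this budget occurs for suitable features. When $R/\tau$ is superpolynomial in $N$, the worst-case excess misclassification risk on well-specified problems is $(1+o(1))\sqrt{1-(\tau/R)^{2/N}}$. Finally, for every $N\ge2$ and every Lipschitz admissible loss, we give a problem that SGD solves with per-example clipping or with no clipping, but on which minibatch clipping inverts almost every prediction, from any initialisation.

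## 1 Introduction: clipping an example versus clipping a batch

Menon et al. (2020) asked whether gradient clipping protects a classifier from label noise. For linear models and batches of size one, they related clipping to a Huberised loss. This loss is vulnerable to noise, but it remains classification calibrated. They also observed that the reduction stops at batch size one, since in a larger batch the weight of an example depends on its companions.

What, then, is minibatch clipping equivalent to? Can it spoil a problem that would have been solved without it? We answer both questions.

(a) Minibatch clipping reweights the data within a relative entropy budget of $\log(R/\tau)/N$ (Lemma 1). This gives risk bounds for well-specified logistic regression whose limiting values do not depend on dimension, conditioning, or the norm of the optimum (Proposition 3).

(b) The budget is asymptotically the only constraint. Clipped SGD can be trapped at any predictions that it permits, even on linearly independent instances (Theorem 5). We identify the worst-case excess risk, including its leading constant (Theorem 7).

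(c) Calibration of the loss offers no protection at any batch size $N\ge2$. Minibatch clipping can drive the clean error arbitrarily close to one, almost surely and from every initialisation, on a problem where per-example clipping and unclipped SGD both reach error zero (Theorem 8).

To see why batches matter, consider an instance with score zero. Its two possible labels give opposite gradients $\pm v$, which per-example clipping weights equally. If the rest of the batch contributes $S$, the weights depend instead on $\|S+v\|$ and $\|S-v\|$. Clipping favours whichever label cancels the rest of the batch, and this may be the wrong one.

## 2 Background and related work

**Gradient clipping.** Let $P$ be a distribution over examples $(x,y)$ with $y\in\{\pm1\}$. For a batch of $N$ independent examples and a loss $\ell_\theta$, write

$$G=-\frac1N\sum_{i=1}^N\nabla\ell_\theta(x_i,y_i),\qquad h=\min\Big\{1,\frac{\tau}{\|G\|}\Big\},\qquad \mathtt{clip}_\tau(G)=hG.$$

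Clipped SGD draws a fresh batch at each step and sets $\theta_{t+1}=\theta_t+\gamma_t\,\mathtt{clip}_\tau(G)$. Step sizes are deterministic and positive, with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. The mean update is $F(\theta)=\mathbb E[hG]$, and the mean clipping factor is $\bar h(\theta)=\mathbb E[h]$. An *equilibrium* is a zero of $F$. *Per-example* clipping instead clips each gradient before averaging.

A set $\mathcal T$ is a *trap* if there are a non-empty open set $\mathcal T_0$ and a constant $C$ such that, from any $\theta_0\in\mathcal T_0$, all iterates lie in $\mathcal T$ with probability at least $1-C\sum\gamma_t^2$.

**Loss functions.** A margin loss has the form $\phi(y\,s_\theta(x))$. Unless stated otherwise, $s_\theta(x)=\theta^{\mathrm T}x$. Following Menon et al. (2020), $\phi$ is *admissible* if it is strictly convex, continuously differentiable, non-increasing, bounded below, and classification calibrated (Bartlett et al., 2006).

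Until §4.3 we use the logistic loss. Let $\sigma$ be the sigmoid, $p_\theta=\sigma(s_\theta)$, and $\eta(x)=P(y=1\mid x)$. A problem is *well specified* if $\eta=p_{\theta^*}$ for some $\theta^*$. This holds whenever the instances are linearly independent and $0<\eta<1$. We write $\mathrm{reg}(\theta)$ for the misclassification risk in excess of the Bayes risk. When $\|x\|\le R$ and $\tau\le R$, put

$$\kappa=\tau/R,\qquad\text{so that }\kappa\le h\le1.$$

For numbers $p,q$, $\mathrm{KL}(p\|q)$ is the relative entropy between Bernoulli distributions.

**Label noise.** Under symmetric noise, deterministic clean labels are flipped independently with probability $\rho\in(0,1/2)$. We write $\mathrm{err}(\theta)$ for the error on clean labels, and set $\beta=2\sqrt{\rho(1-\rho)}$. Long & Servedio (2010) showed that such noise can defeat convex losses over linear models. Their examples rely on the model being unable to represent the optimal score. In all our counterexamples, the model can represent it.

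## 3 Minibatch clipping as a change of distribution

We first bound the influence of clipping on the data, and then on the predictions. Proofs are in Appendix A.

### 3.1 From modified losses to modified data

**Lemma 1.** *Pick any differentiable loss, any model, and any $\theta$. Then, there is a distribution $Q_\theta$ over examples such that*

$$F(\theta)=-\bar h(\theta)\,\mathbb E_{Q_\theta}[\nabla\ell_\theta],\qquad \mathrm{KL}(Q_\theta\|P)\le\frac1N\log\frac1{\bar h(\theta)}.$$

An equilibrium of clipped SGD is thus a stationary point of the *original* loss on corrupted data. Clipping makes one decision per batch, so its $N$ examples share a budget of $\log(1/\bar h)\le\log(R/\tau)$.

### 3.2 How far predictions can move

Define the *affinity*

$$A(\theta)=\mathbb E_x\exp\big(-\mathrm{KL}(p_\theta(x)\,\|\,\eta(x))\big).$$

By the Gibbs variational formula, $-\log A(\theta)$ is the least value of $\mathrm{KL}(Q\|P)$ among distributions $Q$ whose labels follow $p_\theta$. It is the cost of relabelling the data to agree with the model.

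**Lemma 2.** *Pick any differentiable scorer with bounded gradient at $\theta$, and let $s^*=\sigma^{-1}(\eta)$. Suppose some vector $v$ satisfies $v^{\mathrm T}\nabla s_\theta(x)=s^*(x)-s_\theta(x)$ for all $x$. Then, under the logistic loss,*

$$N\,v^{\mathrm T}F(\theta)\ge\bar h(\theta)-A(\theta)^N.$$

*In particular, $A(\theta)\ge\bar h(\theta)^{1/N}$ at an equilibrium.*

The hypothesis holds for well-specified linear models, with $v=\theta^*-\theta$. It also holds for a neural network whose score gradients are linearly independent on a finite instance set, with $0<\eta<1$. In the linear case, it controls the iterates.

**Proposition 3.** *Pick any well-specified problem with $\|x\|\le R$, and any $\theta_0$. Then, for every horizon $n$, with sums over $t<n$,*

$$\frac{\sum\gamma_t\,\mathbb E[A(\theta_t)^N]}{\sum\gamma_t}\ge\kappa-N\,\frac{\|\theta_0-\theta^*\|^2+\tau^2\sum\gamma_t^2}{2\sum\gamma_t}.$$

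*Almost surely, $\limsup_t A(\theta_t)\ge\kappa^{1/N}$, and*

$$\liminf_t\mathrm{reg}(\theta_t)\le\sqrt{1-\kappa^{2/N}}.\tag{1}$$

*Under symmetric noise, we also have almost surely*

$$\liminf_t\mathrm{err}(\theta_t)\le\frac{1-\kappa^{1/N}}{1-\beta}.\tag{2}$$

*The bounds in (1) and (2) hold at every equilibrium as well.*

**Example 3.1:** Take $N=1024$, $\tau=R/1000$ and $\rho=0.2$. Every equilibrium of a well-specified problem has clean error below $3.4\%$, however small the margin.

## 4 The label noise that clipping can create

The proofs in §3 use little beyond $\kappa\le h\le1$. They would apply to an adversary who inspects each batch and chooses its weight. We now show that ordinary norm clipping is asymptotically as powerful as this adversary.

### 4.1 From the mean batch to the median batch

Suppose one feature is much larger than the others. A clipped gradient then records little more than a sign in that direction. If these signs balance, learning is governed by the batches at the median, however rare they are.

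Fix a distribution on $\{1,\dots,d\}\times\{\pm1\}$. The *type* of a batch lists, for each $j$, its number $n_j$ of occurrences and its number $n_j^+$ of positive labels. Single out a type $(m_j,k_j)_{j\le d}$ with $0<k_j<m_j$, and let $P_*$ be its probability. Put

$$p_j^\circ=k_j/m_j,\qquad r_j^\circ=n_j^+-n_jp_j^\circ.$$

**Lemma 4.** *Pick any $u\in[-2,2]^d$ and $\zeta\in(0,1]$ such that*

*(i) $|u^{\mathrm T}r^\circ|\ge\zeta$ for every type other than the chosen one;*

*(ii) $\mathbb E\,\mathrm{sign}(u^{\mathrm T}r^\circ)=0$, where $\mathrm{sign}(0)=0$.*

*Suppose $\kappa\le P_*\zeta^2/(48N^4)$. Then, there are linearly independent $x_1,\dots,x_d$ of norm at most $R$ for which*

$$\Big\{\theta:\max_j|p_\theta(x_j)-p_j^\circ|\le\tfrac1{4N}\Big\}$$

*is a trap.*

Despite an unlimited supply of fresh data, the model fits the label frequencies of one batch type.

### 4.2 Attainable predictions and worst-case risk

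Fix positive masses $\pi_1,\dots,\pi_n$ summing to one, and label probabilities $\eta_i\in(0,1)$. A *realisation* is a distribution on linearly independent instances of norm at most $R$, divided into $n$ groups. Group $i$ has mass $\pi_i$, and each of its instances has label probability $\eta_i$.

Call $q\in[0,1]^n$ *$\alpha$-attainable* if the following holds for every $\delta>0$ and all large $N$. With $\kappa=\alpha^N$, some realisation has a trap in which every prediction on group $i$ is within $\delta$ of $q_i$.

**Theorem 5.** *Pick any $\alpha\in(0,1)$. Then, $q$ is $\alpha$-attainable if and only if*

$$\sum_i\pi_i\,e^{-\mathrm{KL}(q_i\|\eta_i)}\ge\alpha.$$

*Two instances per group suffice.*

**Example 4.1:** Take one group with $\eta=1-\rho$. The noise-free prediction $q=1$ is attainable exactly when $\alpha\le1-\rho$. Some prediction $q<1/2$ is attainable exactly when $\alpha<\beta$. For $\rho>1/5$ we have $\beta>1-\rho$, so reversing every decision costs less than removing the noise.

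With two groups, take $q_1$ just below $1/2$ and $q_2=1-\rho$. This attains every clean error below $\min\{1,(1-\alpha)/(1-\beta)\}$, so (2) is asymptotically exact.

Theorem 5 concerns exponentially small thresholds. With two instances, we can make the construction tight up to a polynomial factor.

**Proposition 6.** *There is an absolute constant $N_0$ with the following property. Pick any $N\ge N_0$, any $\rho\in[1/N,\ 1/2-1/\sqrt N]$, and any $\kappa\le N^{-18}\beta^N$. Then, some problem with two linearly independent instances and symmetric noise $\rho$ has a trap on which $\mathrm{err}=1$.*

By (2), no such trap exists when $\kappa>\beta^N$.

Let $\mathrm{Reg}(N,\kappa)$ be the supremum of those $r$ for which $\liminf_t\mathrm{reg}(\theta_t)\ge r$ with positive probability, over well-specified problems with $\|x\|\le R$, initialisations and step sizes.

**Theorem 7.** *Pick any $N\ge N_0$ and $\kappa\le N^{-19}$. Then,*

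$$\min\Big\{1-\frac2N,\ \sqrt{1-(N^{18}\kappa)^{2/N}}\Big\}\le\mathrm{Reg}(N,\kappa)\le\sqrt{1-\kappa^{2/N}}.$$

*Hence $\mathrm{Reg}=\Theta\big(\min\{1,\sqrt{\log(1/\kappa)/N}\}\big)$ throughout this range. The ratio of the two bounds tends to one if $N\to\infty$ and $\log(1/\kappa)/\log N\to\infty$.*

### 4.3 Every batch size, every initialisation

Traps are local, and the results above need large $N$. The next result removes both restrictions and allows other losses.

For admissible $\phi$, let $s^*>0$ minimise $(1-\rho)\phi(s)+\rho\phi(-s)$. This is the optimal margin, measured against the clean label, over all scoring functions.

**Theorem 8.** *Pick any Lipschitz admissible $\phi$, any $N\ge2$, $\tau>0$, $\rho\in(0,1/2)$, and $0<\delta<\min\{1,s^*\}$. Then, there is a distribution with bounded, finite-dimensional instances such that, under symmetric noise $\rho$:*

*(i) some linear scorer has margin exactly $s^*$ on every instance;*

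*(ii) with no clipping, or with per-example clipping, SGD converges almost surely from every initialisation, and its clean error is eventually zero;*

*(iii) with minibatch clipping, from every initialisation, almost surely for all large $t$, the margin is at most $-s^*+\delta$ on instances of total mass at least $1-\delta$.*

Part (iii) applies even if training starts at the optimum. The model ends up wrong on almost every instance, with essentially the confidence that it should have had in the right answer.

### 4.4 Relation to existing work

It is well known that clipping biases SGD (Chen et al., 2020). Song et al. (2021) describe the per-example bias for generalised linear models through Huberisation. Koloskova et al. (2023) give a tight floor of order $\min\{\varsigma,\varsigma^2/\tau\}$ for the *gradient norm*, where $\varsigma^2$ is the variance of the stochastic gradient. Converting this to excess risk by convexity introduces the distance to the optimum, which is unbounded over our problem class. The floors (1) and (2) have no such factor.

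Hazan et al. (2015) analyse normalised SGD using the fact that a large batch rarely points in a bad direction. Lemma 2 is a sharp version of this idea for clipping. Their sufficient batch size depends on a bound on the losses and, through the horizon, on the distance to the optimum. They also give a scalar convex example on which small batches fail.

Wang (2024) interprets micro-batch clipping as data pruning, under structural assumptions on harmful gradients. Lemma 1 bounds the reweighting caused by fixed-threshold clipping without such assumptions. More recently, Suvorikova et al. (2026) exhibit a shifted equilibrium for a quadratic, and Lobanov & Koloskova (2026) study how overparameterisation avoids clipping bias. We know of no earlier characterisation of the attainable predictions or of the worst-case classification risk.

Several tools are borrowed. The entropy argument in Lemma 1 is that of Csiszár (1984). The exponential moment in Lemma 2 is a linearised form of the likelihood ratio identity behind the central condition (van Erven et al., 2015). Theorem 5 uses the method of types (Cover & Thomas, 2006).

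### 4.5 Discussion and implications

| Clipping | Effect for linear models | Consistent on linearly independent instances? |
|---|---|---|
| None | None | Yes |
| Per example | Huberises the loss (Menon et al., 2020) | Yes |
| Per minibatch | Reweights the data (Lemma 1) | Not in general (Proposition 6) |

*Table 1: Effect of clipping on logistic regression.*

We add three remarks. First, Menon et al. (2020) suggest combining their partially Huberised loss with minibatch clipping. For a fixed Huberisation parameter above $2$, that loss equals the logistic loss near $p=1/2$. The trap in Proposition 6 has $|p-1/2|=O(1/N)$, so for large $N$ it also traps the combined method.

Second, the counterexamples use badly scaled features and heavy clipping. They do not show that ordinary training fails. Lemma 2 provides a check, since the mean clipping factor can be estimated during training. Under its hypothesis, an equilibrium is nearly Bayes-optimal whenever $\log(1/\bar h)\ll N$.

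Third, the upper bounds concern equilibria and best iterates. The matching lower bounds hold from an open set of initialisations. Theorem 8 holds from all initialisations, but is not quantitatively sharp.

## 5 Conclusion and future work

Minibatch clipping can relabel the data, at a cost measured by relative entropy, with a budget of $\log(R/\tau)/N$. Two questions remain. One is the exact value of $\mathrm{Reg}(N,\kappa)$ under mild clipping; we have not optimised the exponents in Theorem 7. The other is whether the sharp lower bound is attained from $\theta_0=0$.

## A Proofs of results

### A.1 Upper bounds

*Proof of Lemma 1.* Let $Q_N$ have density $h/\bar h$ with respect to $P^{\otimes N}$. Since $h$ is symmetric in the examples, $Q_N$ has a common marginal $Q_\theta$. Thus $F=\bar h\,\mathbb E_{Q_N}G=-\bar h\,\mathbb E_{Q_\theta}\nabla\ell_\theta$. Moreover,

$$N\,\mathrm{KL}(Q_\theta\|P)+\mathrm{KL}(Q_N\|Q_\theta^{\otimes N})=\mathrm{KL}(Q_N\|P^{\otimes N})=\mathbb E_{Q_N}\log\frac h{\bar h}\le\log\frac1{\bar h}.\qquad\square$$

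*Proof of Lemma 2.* For one example, put $\xi=(\mathbf 1\{y=1\}-p_\theta(x))(s^*(x)-s_\theta(x))$. Checking both labels gives

$$\xi=\log\frac{P(y\mid x)}{p_\theta(y\mid x)}+\mathrm{KL}(p_\theta(x)\|\eta(x)),$$

where $p_\theta(y\mid x)$ is the model's probability of $y$. Hence $\mathbb Ee^{-\xi}=A(\theta)$.

Let $X=Nv^{\mathrm T}G=\sum_i\xi_i$. Since $X\ge1-e^{-X}$ and $0\le h\le1$, we have $hX\ge h-e^{-X}$. Take expectations and use independence. $\square$

*Proof of Proposition 3.* Put $D_t=\|\theta_t-\theta^*\|^2$. Lemma 2 gives

$$\mathbb E[D_{t+1}\mid\theta_0,\dots,\theta_t]\le D_t-\frac{2\gamma_t}N\big(\kappa-A(\theta_t)^N\big)+\gamma_t^2\tau^2.$$

Summing proves the first claim.

Fix $t_0$ and $\delta>0$, and let $t_1$ be the first time $t\ge t_0$ with $A(\theta_t)^N>\kappa-\delta$. Summing up to this stopping time shows that $\mathbb E\sum_{t_0\le t<t_1}\gamma_t<\infty$. So $t_1$ is almost surely finite, which proves the claim about the limit superior.

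Let $w(x)=|2\eta(x)-1|$ where the prediction differs from the Bayes prediction, and $w(x)=0$ elsewhere. At a disagreement, $\mathrm{KL}(p_\theta\|\eta)\ge\mathrm{KL}(\tfrac12\|\eta)$. Therefore $e^{-\mathrm{KL}(p_\theta\|\eta)}\le\sqrt{1-w^2}$ everywhere. As $\mathbb Ew=\mathrm{reg}$, Jensen's inequality gives $A\le\sqrt{1-\mathrm{reg}^2}$. Under symmetric noise, the pointwise bound gives $A\le1-(1-\beta)\,\mathrm{err}$. These imply (1) and (2). For equilibria, apply Lemma 2 directly. $\square$

### A.2 Sharp lower bounds

*Proof of Lemma 4.* Scaling the instances and $\tau$ by a common factor preserves the score dynamics, up to a constant rescaling of step sizes. So take $R=3$, which gives $\tau\le P_*\zeta^2/(16N^4)$. Set

$$x_j=(u_j,\ \tau e_j)\in\mathbb R^{1+d}.$$

These are linearly independent and have norm at most $3$. Write $p_j=p_\theta(x_j)$ and $r_j=n_j^+-n_jp_j$, so that $NG=(u^{\mathrm T}r,\ \tau r)$ and $\|r\|\le N$.

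Let $\Delta=\zeta/(4N)$, and suppose $\|p-p^\circ\|_\infty\le\Delta$. Then $|u^{\mathrm T}(r-r^\circ)|\le\zeta/2$. For any type other than the chosen one, $u^{\mathrm T}r$ therefore has the sign of $u^{\mathrm T}r^\circ$, and $\|G\|\ge\zeta/(2N)\ge\tau$. Such a batch is clipped, and

$$\big\|\mathtt{clip}_\tau(G)-\tau\,(\mathrm{sign}(u^{\mathrm T}r^\circ),0)\big\|\le\tau\,\frac{\tau\|r\|}{|u^{\mathrm T}r|}\le\frac{2\tau^2N}\zeta.$$

By (ii), the signs cancel in expectation. Writing $G_*$ for the value of $G$ on the chosen type,

$$\|F(\theta)-P_*\,\mathtt{clip}_\tau(G_*)\|\le2\tau^2N/\zeta.\tag{3}$$

Now let $\Lambda(\theta)=\sum_j(m_j/N)\,\mathrm{KL}(p_j^\circ\|p_j)$, so that $\nabla\Lambda=-G_*$. By Pinsker's inequality, $\Lambda\le2\Delta^2/N$ implies $\|p-p^\circ\|_\infty\le\Delta$. In that region $p_j(1-p_j)\ge1/(4N)$, so bounding relative entropy by chi-squared divergence gives $\Lambda\le4N\|p-p^\circ\|_\infty^2$.

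On the shell $\Delta^2/N\le\Lambda\le2\Delta^2/N$, it follows that $\|p-p^\circ\|_\infty\ge\Delta/(2N)$. The last $d$ coordinates of $G_*$ then give

$$\min\{\tau,\|G_*\|\}\ge\frac{\tau\zeta}{8N^3}.$$

By (3), on this shell,

$$\nabla\Lambda^{\mathrm T}F\le-\|G_*\|\Big(\frac{P_*\tau\zeta}{8N^3}-\frac{2\tau^2N}\zeta\Big)\le0.$$

Choose a smooth non-decreasing $\chi$ equal to $0$ below $\Delta^2/N$ and $1$ above $2\Delta^2/N$. The function $W=\chi\circ\Lambda$ has bounded Hessian, and $\nabla W^{\mathrm T}F\le0$ everywhere. Hence, for some $C$, the process $W(\theta_t)+C\sum_{s\ge t}\gamma_s^2$ is a non-negative supermartingale.

The open set $\{\Lambda<\Delta^2/N\}$ is non-empty by linear independence. From this set, the maximal inequality shows that $W$ ever reaches $1$ with probability at most $C\sum\gamma_t^2$. $\square$

*Proof of Theorem 5.* For necessity, choose step sizes small enough that the iterates remain in the trap with positive probability. Realisations are well specified, so Proposition 3 gives $\limsup A(\theta_t)\ge\alpha$. Let $\delta\to0$ and use continuity.

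For sufficiency, write $A(q)=\sum_i\pi_ie^{-\mathrm{KL}(q_i\|\eta_i)}$. We may assume that $q\in(0,1)^n$, $q\ne\eta$ and $A(q)>\alpha$. Indeed, if $q\ne\eta$, move it slightly towards $\eta$; otherwise, any small perturbation works.

Split group $i$ into indices $(i,+)$ and $(i,-)$, with masses $\lambda\pi_i$ and $(1-\lambda)\pi_i$. Call the resulting distribution $P_\lambda$.

*Choosing the type.* Let $Q$ give each index $(i,\pm)$ the label probability $q_i$ and the mass

$$w_{i,\pm}=\frac{\pi_ie^{-\mathrm{KL}(q_i\|\eta_i)}}{2A(q)}.$$

Then $\mathrm{KL}(Q\|P_{1/2})=-\log A(q)<-\log\alpha$. Perturb $w$ within the simplex so that its entries are linearly independent over $\mathbb Q$, keeping $\mathrm{KL}(Q\|P_{1/2})<-\log\alpha$.

Choose integers $m_j$ summing to $N$ with $m_j/N\to w_j$. For $j=(i,\pm)$, choose $k_j$ coprime to $m_j$ with $k_j/m_j\to q_i$. This is possible because the prime number theorem supplies two primes asymptotic to $q_im_j$, and they cannot both divide $m_j$ for large $N$.

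If a type has $r^\circ=0$, coprimality forces $n_j=c_jm_j$ for bounded integers $c_j$. Then $\sum_j(c_j-1)m_j=0$. For large $N$, rational independence forces every $c_j=1$. Every type other than the chosen one therefore has $\|r^\circ\|_\infty\ge1/N$.

*Condition (i).* Let $\epsilon_i=1$ if $\eta_i\ge q_i$, and $\epsilon_i=-1$ otherwise. Set $u_{i,\pm}=\pm\epsilon_i(1+\nu_{i,\pm})$, with independent $\nu_j$ uniform on $[0,1/N]$. For each type other than the chosen one, the probability that $|u^{\mathrm T}r^\circ|<\zeta$ is at most $2\zeta N^2$. There are at most $(N+1)^{4n}$ types. So some $u$ satisfies (i) with $\zeta=(N+1)^{-4n-3}$.

*Condition (ii).* Under $P_\lambda$, the variable $u^{\mathrm T}r^\circ$ is a sum of $N$ independent bounded terms, each with mean

$$(2\lambda-1)\sum_i\pi_i|\eta_i-q_i|+o(1).$$

For fixed $\lambda\ne1/2$, Chebyshev's inequality shows that its expected sign tends to $\mathrm{sign}(2\lambda-1)$. The expected sign is continuous in $\lambda$, so it has a zero $\lambda_N\to1/2$.

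Finally, a type with empirical distribution $\hat Q$ on $4n$ symbols has probability at least $(N+1)^{-4n}\exp(-N\,\mathrm{KL}(\hat Q\|P_{\lambda_N}))$ (Cover & Thomas, 2006, Theorem 11.1.4). For our type, the divergence converges to $\mathrm{KL}(Q\|P_{1/2})<-\log\alpha$. Thus $\alpha^N\le P_*\zeta^2/(48N^4)$ for large $N$, and Lemma 4 applies. $\square$

*Proof of Proposition 6.* Take two indices with clean label $+1$ and masses $\lambda,1-\lambda$. Let $m_1=\lfloor N/2\rfloor+1$ and $m_2=N-m_1$. Set

$$k_j=\begin{cases}(m_j-1)/2&m_j\text{ odd},\\ m_j/2-1&m_j\equiv0\pmod4,\\ m_j/2-2&m_j\equiv2\pmod4.\end{cases}$$

Then $k_j$ and $m_j$ are coprime, and $1/(2N)\le1/2-p_j^\circ=O(1/N)$. For large $N$, the only non-negative integer solution of $c_1m_1+c_2m_2=N$ is $(1,1)$. So only the chosen type has $r^\circ=0$.

Take $u=(1,-1-N^{-3})$. If $r_1^\circ\ne r_2^\circ$, their difference is at least $1/(m_1m_2)\ge4/N^2$ in absolute value, so $|u^{\mathrm T}r^\circ|\ge3/N^2$. If $r_1^\circ=r_2^\circ\ne0$, then $|u^{\mathrm T}r^\circ|\ge N^{-4}$. Thus (i) holds with $\zeta=N^{-4}$.

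Each example contributes to $u^{\mathrm T}r^\circ$ a term of absolute value $1/2+O(1/N)$ and mean $(2\lambda-1)(1/2-\rho)+O(1/N)$. All implied constants are absolute. At

$$\lambda=\frac12\pm\frac{C}{N(1/2-\rho)},$$

the mean is $(\pm2C+O(1))/N$ and the variance is $1/4+o(1)$. The Berry–Esseen error is $O(N^{-1/2})$. For a large absolute $C$ and large $N$, the expected sign is therefore positive at one endpoint and negative at the other. So (ii) holds for some $\lambda$ with $|\lambda-1/2|\le C/\sqrt N$.

Stirling's formula now gives, for an absolute $c>0$,

$$P_*=\binom N{m_1}\lambda^{m_1}(1-\lambda)^{m_2}\prod_{j=1}^2\binom{m_j}{k_j}(1-\rho)^{k_j}\rho^{m_j-k_j}\ge cN^{-3/2}\rho^4\beta^N.$$

Since $\rho\ge1/N$, we obtain $P_*\zeta^2/(48N^4)\ge N^{-18}\beta^N$ for large $N$. In the trap of Lemma 4, both predictions are below $1/2$. $\square$

*Proof of Theorem 7.* The upper bound is (1). Define $\rho_0<1/2$ by $4\rho_0(1-\rho_0)=(N^{18}\kappa)^{2/N}$, and let $\rho=\max\{\rho_0,1/N\}$. Enlarging $N_0$ if needed,

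$$(1-2\rho_0)^2\ge1-N^{-2/N}\ge4/N.$$

Also $\kappa\le N^{-18}\beta^N$, so Proposition 6 applies. On its trap, $\mathrm{reg}=1-2\rho$, which is the stated lower bound. The remaining claims follow from $1-e^{-az}\ge a(1-e^{-z})$, with $z=2\log(1/\kappa)/N$ and $a=1-18\log N/\log(1/\kappa)\ge1/19$. $\square$

### A.3 Failure from every initialisation

We use a standard drift argument.

**Lemma 9.** *Pick any $W$ with bounded gradient and Hessian, and constants $w$ and $\vartheta>0$. Suppose that almost surely, for all large $t$, $W(\theta_t)\ge w$ implies $(\nabla W^{\mathrm T}F)(\theta_t)\le-\vartheta$. Then, $\limsup W(\theta_t)\le w$ almost surely.*

*Proof.* Write $W(\theta_{t+1})-W(\theta_t)=\gamma_t(\nabla W^{\mathrm T}F)(\theta_t)+e_t$. The series $\sum e_t$ is an $L^2$-bounded martingale plus a summable remainder, so it converges almost surely. Since $\sum\gamma_t=\infty$, the sequence falls below $w$ infinitely often. An excursion above $w$ starting at time $s$ has height at most $O(\gamma_s)+\sup_{n>s}|\sum_{t=s+1}^ne_t|$, which tends to zero. $\square$

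*Proof of Theorem 8.* Put $g=-\phi'$, and scale the loss so that $g(-\infty)=1$. The function $g$ is positive, strictly decreasing and uniformly continuous. It is integrable at $+\infty$, so $zg(z)\to0$ there. An example has *residual* $r=y\,g(y\,s_\theta(x))$, and $G=N^{-1}\sum_i r_ix_i$. By rescaling the instances, it suffices to prove the theorem for one value of $\tau$.

**Construction.** For $M\ge2N$, let

$$V=\Big\{a\in\mathbb R^M:\sum_ja_j=0\Big\},\qquad v_j=e_j-\mathbf 1/M.$$

Put $g_0=g(s^*+\delta/4)$ and $L=2/g_0$. Let $J$, $U$ and $\omega$ be independent and uniform on $\{1,\dots,M\}$, on $[1,L]$, and on the unit sphere of $V$, respectively. Write $\theta=(a,b/\varepsilon,c/\varepsilon)\in V\times\mathbb R^2$. There are four kinds of instance, all with clean label $+1$.

| Kind | Mass | Instance | Score |
|---|---|---|---|
| Target | $1-2\delta/3-\mu$ | $(v_J,\varepsilon,0)$ | $a_J+b$ |
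| Decoy | $\mu$ | $(Uv_J,0,\varepsilon)$ | $Ua_J+c$ |
| Pin | $\delta/3$ | $(0,0,\varepsilon)$ | $c$ |
| Anchor | $\delta/3$ | $(T\omega,0,\varepsilon)$ | $Ta^{\mathrm T}\omega+c$ |

Pins will hold $c$ near $s^*$, and anchors will hold $a$ near zero. Decoys will cancel the gradients of wrongly labelled targets.

Constants are chosen in this order: $M$ large and $\mu\le\delta/3$ small; then $\tau$ small; then a radius $a_0\le\delta/8$ small; finally $T$ large and $\varepsilon<\tau$ small. Below, $C$ and $C'$ denote positive constants depending only on $\phi,N,\rho,\delta$.

**Parts (i) and (ii).** Taking $a=0$ and $b=c=s^*$ proves (i).

Under per-example clipping, the mean update is the negative gradient of $\mathbb E_xH_x(s_\theta(x))$, where

$$-H_x'(s)=(1-\rho)\min\{g(s),\tau/\|x\|\}-\rho\min\{g(-s),\tau/\|x\|\}$$

and $\min H_x=0$. Setting $\tau=\infty$ covers unclipped SGD. Each $H_x$ is convex and coercive, with negative derivative on $(-\infty,0]$. Targets and pins span the parameter space, so a minimiser exists. Averaging it over permutations of the coordinates of $a$ gives a minimiser with $a=0$. Necessarily $b,c>0$ there.

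At this minimiser, $H_x'(b)=0$ for targets. This forces $g(b)<\tau/\|x\|$, so $H_x$ is strictly convex near $b$. Pins are never clipped, so their loss is strictly convex too. Since targets and pins span the space, the minimiser is unique. SGD with bounded stochastic gradients converges almost surely to the unique minimiser of a differentiable convex function under our step sizes (Robbins & Siegmund, 1971). All limiting scores equal $b$ or $c$, and instances are bounded. This proves (ii).

**Preliminaries for (iii).** Let $h_0$ be the clipping factor computed from the $V$-component of $G$ alone. The factor is $1/\tau$-Lipschitz in $G$, so $|h-h_0|\le\varepsilon/\tau$.

Say that a target or decoy with $J=j$ lies on *line* $j$. Targets and decoys together contribute $S=\sum_jZ_jv_j$ to the $V$-component of $NG$. Here $Z_j$ sums $r$ over targets, and $Ur$ over decoys, on line $j$. At most $N$ entries of $Z$ are non-zero, so

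$$(1-N/M)\|Z\|^2\le\|S\|^2\le\|Z\|^2.\tag{4}$$

For fixed non-zero $w\in V$ and any scalar $\lambda$,

$$\|w+\lambda\omega\|\ge\max\{\|w\|,|\lambda|\}\,\sin\angle(w,\omega).$$

Also $\mathbb E[1/\sin\angle(w,\omega)]\le\pi/2<2$. Indeed, this expectation is a ratio of consecutive Wallis integrals, which equals $\pi/2$ in dimension three and decreases with the dimension.

At a fixed $\theta$, an anchor's residual depends only on its own direction and label. Averaging over the anchors one at a time, conditional on the kinds of all examples and on all non-anchor examples, therefore gives

$$\mathbb E_{\rm anc}[h_0]\le\min\{1,C\tau/|Z_j|\}\quad\text{for every }j,\tag{5}$$

$$\mathbb E_{\rm anc}[h_0|r_i|]\le2N\tau/T\quad\text{if example }i\text{ is an anchor}.\tag{6}$$

**Step 1: control of $c$.** The drift of $c$ is $\varepsilon^2\,\mathbb E[hr_1;\text{ example 1 is not a target}]$. A pin's label does not affect $h_0$, and $h_0=1$ on a batch of pins. By (6), the expectation equals

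$$w(\theta)\big[(1-\rho)g(c)-\rho g(-c)\big]+e,$$

where $w(\theta)\ge(\delta/3)^N$ and $|e|\le\mu+2N\tau/T+\varepsilon/\tau$.

The bracket is strictly decreasing and vanishes at $s^*$. With our order of constants, the drift thus points towards $s^*$, and is bounded away from zero, whenever $|c-s^*|\ge\delta/8$. Lemma 9 with $W=\pm c$ shows that eventually

$$|c-s^*|\le\delta/4.\tag{7}$$

**Step 2: control of $a$.** Assume (7) and $\|a\|\ge a_0$. Call an anchor *active* if its observed label disagrees with $\mathrm{sign}(a^{\mathrm T}\omega)$. This has probability $1/2$, independently of the vector $\mathrm{sign}(a^{\mathrm T}\omega)\,\omega$. Let $\Omega$ be the sum of these vectors over active anchors.

Let $T\to\infty$ and $\varepsilon\to0$. An inactive anchor's gradient tends to zero because $zg(z)\to0$. An active anchor's residual tends to $-\mathrm{sign}(a^{\mathrm T}\omega)$. The $V$-component of the clipped update therefore tends to

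$$-\tau\Omega/\|\Omega\|\ \text{ if some anchor is active},\qquad\mathtt{clip}_\tau(S/N)\ \text{ otherwise}.$$

The expectations converge uniformly in $a,b,c$ under our assumptions. To see this, fix $\xi>0$. Discard batches in which an anchor has $|a^{\mathrm T}\omega|<\xi\|a\|$, or in which some anchor is active and $\|\Omega\|<\xi$. Their probability does not depend on $\theta$ and vanishes as $\xi\to0$. On the remaining batches convergence is uniform, because $S$ is bounded.

We bound the inner product of the limiting mean update with $a$. The second and fourth moments on the sphere, with Hölder's inequality, give $\mathbb E|a^{\mathrm T}\omega|\ge\|a\|/\sqrt{3M}$. Also, $\|\Omega\|$ is at most the number of active anchors. Batches with an active anchor have probability at least $\delta/6$, so they contribute at most

$$-\frac{\delta\tau\|a\|}{6\sqrt{3M}}.\tag{8}$$

For the other batches, assign an independent uniform index $J_i$ to pins and anchors as well. For a target $i$, define

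$$\Psi_i=\frac{r_i}N\min\Big\{1,\ N\tau\Big(\sum_{k\text{ target}}r_k^2\Big)^{-1/2}\Big\},$$

and put $\Psi_i=0$ for other examples. Conditional on everything except $J_i$, this is a non-increasing function of $a_{J_i}$, which has mean zero. Hence

$$\mathbb E[a_{J_i}\Psi_i;\text{ no active anchor}]\le0.$$

Call a batch *exceptional* if it contains a decoy or a repeated index. This event has probability at most $N\mu+N^2/M$ and is independent of each individual $J_i$. Using (4) and $a^{\mathrm T}v_j=a_j$,

$$\Big|a^{\mathrm T}\mathtt{clip}_\tau(S/N)-\sum_ia_{J_i}\Psi_i\Big|\le\tau\sum_i|a_{J_i}|\Big(\frac NM+3\cdot\mathbf 1\{\text{exceptional}\}\Big).$$

Since $\mathbb E|a_J|\le\|a\|/\sqrt M$, batches without an active anchor contribute at most $C\tau(\mu+1/M)\|a\|/\sqrt M$. For large $M$ and small $\mu$, this is at most half the magnitude of (8).

For large $T$ and small $\varepsilon$, the true drift of $a$ thus has inner product with $a$ at most $-\vartheta\|a\|$, for some $\vartheta>0$. Lemma 9 with $W=\sqrt{1+\|a\|^2}$ shows that eventually

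$$\|a\|\le2a_0.\tag{9}$$

**Step 3: control of $b$.** Assume (7), (9) and $b\ge-s^*+\delta/2$. Let $Y_j$ be the sum of the target residuals on line $j$. The drift of $b$ is $(\varepsilon^2/N)\,\mathbb E[h\sum_jY_j]$.

In this expectation, replace $h$ by $h_0$, and set $a=0$ in the residuals of targets and decoys. Leave the anchor residuals unchanged, and call the result $D$. At fixed $\tau$, uniform continuity of $g$ shows that the error tends to zero as $a_0,\varepsilon\to0$, uniformly in $b,c,T$. Bound (5) still holds. It therefore suffices to bound $D$ away from zero on the negative side.

There are three kinds of line containing a target.

*No decoy.* Here $Y_j=Z_j$. There are at most $N$ such lines, so by (5) they contribute at most $C\tau$.

*A decoy and at least three examples in total.* The expected number of these lines is at most $N^3\mu/M^2$. Apply (5), and condition on all remaining variables except the value $U$ of one decoy on the line. Its residual has magnitude at least $g_0$. So $Z_j$ has bounded density on a bounded interval, and $\mathbb E\min\{1,C\tau/|Z_j|\}\le C\tau\log(1/\tau)$. These lines contribute at most $C\mu M^{-2}\tau\log(1/\tau)$.

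*Exactly one target and one decoy.* Suppose first that the target is correctly labelled. According to the decoy's label, either

$$Z_j=g(b)+Ug(c)\ge g_0,$$

or

$$Z_j=g(b)-Ug(-c)\le g(-s^*+\delta/2)-g(-s^*+\delta/4)<0.$$

In both cases $|Z_j|$ is bounded below, so by (5) the contribution is at most $C\tau$.

If the target is wrongly labelled, $Y_j=-g(-b)<0$. We may therefore keep just one event: example 1 is a wrongly labelled target, example 2 is a correctly labelled decoy on the same line, and all other examples are pins. Its probability is at least $\mu/(CM)$, and on it

$$h_0\ge\min\Big\{1,\frac\tau{|Ug(c)-g(-b)|}\Big\}.$$

We have $g_0\le g(c)\le g(-b)\le1$ and $Lg(c)\ge2$. So $Ug(c)$ has density at least $1/L$ on $[g(-b),g(-b)+1]$. The conditional mean of $h_0$ is consequently at least $\tau\log(1/\tau)/L$.

Combining the three cases,

$$D\le C\tau+\frac\mu M\Big(\frac CM-\frac1{C'}\Big)\tau\log\frac1\tau.$$

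Choose $M>2CC'$, and then $\tau$ so small that $D\le-2\tau$. For small $a_0$ and $\varepsilon$, the true drift of $b$ is at most $-\varepsilon^2\tau/N$.

Lemma 9 with $W=b$ gives $\limsup_tb_t\le-s^*+\delta/2$. Together with (9), every target eventually has score at most $-s^*+\delta$. Targets have total mass at least $1-\delta$, which proves (iii). $\square$
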